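# Thompson Sampling on the Pareto Front: The Regret of Every Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Thompson Sampling for multi-objective linear contextual bandits. A posterior sample yields a whole front of arms, so the algorithm needs a rule for selecting one. For every such rule, we determine the worst-case Bayesian Pareto regret and effective Pareto regret in both the dimension $d$ and the horizon $T$, up to logarithmic factors and a constant change of reward scale. We then characterize the rules with $\sqrt T$ regret. A randomized rule qualifies if and only if it selects a Condorcet winner of a fixed regular comparison between lotteries. A deterministic rule qualifies if and only if it maximizes a fixed regular scalarization, and it has linear regret unless it maximizes a continuous one. Every rule that qualifies has Bayesian regret $\widetilde O(d\sqrt T)$ and, with optimistic sampling, frequentist regret $\widetilde O(d^{3/2}\sqrt T)$.

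## 1 Introduction

In a multi-objective bandit, each arm returns a vector of rewards, and many arms can be optimal at once. There are two standard responses [Drugan and Nowé, 2013]. One fixes a *scalarization* and maximizes it. The other computes an estimated *Pareto front* and selects from it afterwards. The second is attractive because the selection can use the shape of the front. One can play its knee, play the point nearest its ideal point, or randomize over it.

Park, Ann and Oh [2025] bring the second approach to linear Thompson Sampling (TS). They introduce the effective Pareto front, which excludes arms dominated by mixtures, and they select uniformly from a sampled version of it. Small Pareto regret alone is easy to obtain, since it suffices to optimize one objective [Xu and Klabjan, 2023]. The substantial question is therefore this:

> *Which ways of selecting from a sampled front allow TS to learn, and can they do anything that scalarization cannot?*

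The question does not arise for UCB, where every arm on the optimistic front has a gap bounded by its confidence width. It also does not arise with one objective, where the front is a single point. For multi-objective TS, we show that the selection rule determines the regret rate.

This paper makes the following contributions.

- **The regret of every rule (Theorem 1).** The worst-case Bayesian regret is of order $d^2\Psi(T/d^2)$, where $\Psi$ is computed from the behavior of the rule on pairs of fronts. The rule need not be continuous.
- **Randomized rules (Theorem 2).** The $\sqrt T$ rate holds exactly for Condorcet winners of regular comparisons. This class contains rules that are not random scalarizations.
- **Deterministic rules (Theorems 3 and 4).** Sublinear regret holds exactly for continuous scalarizations. Hence a deterministic rule that ignores the units of measurement either optimizes one fixed objective or has linear regret. For piecewise smooth rules, the obstruction already appears under Gaussian priors.
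- **Frequentist regret (Theorem 5).** Every rule of Theorem 2 has regret $\widetilde O(d^{3/2}\sqrt T)$ when combined with the optimistic sampler of Park et al.

## 2 Related works

Lu et al. [2019] prove $\widetilde O(d\sqrt T)$ Pareto regret for a UCB algorithm. Yahyaa and Manderick [2015] propose TS with uniform selection from the sampled front, and Park et al. [2025] study its linear contextual version. Elahi et al. [2026] obtain near-$\sqrt T$ Bayesian gap regret for Pareto TS at fixed model sizes. Durand and Gagné [2017], Paria et al. [2019] and Golovin and Zhang [2020] analyze TS with fixed or random scalarizations, under scalarized or hypervolume regret. These are guarantees for particular rules. We know of no earlier necessary condition on the rule.

Our upper bound uses the exchangeability argument of Russo and Van Roy [2014]. The constant $\kappa$ below resembles their information ratio [Russo and Van Roy, 2016], restricted to two hypotheses. The function $\Psi$ is in the spirit of the modulus of Donoho and Liu [1991]. O'Donoghue et al. [2021] show that TS in matrix games can incur regret without gaining information, and our lower bounds exploit the same weakness.

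The condition that emerges is a quantitative form of the weak axiom of revealed preference [Samuelson, 1938]. Skew-symmetric representations of preferences appear in Shafer [1974] and Aguiar et al. [2019]. Condorcet winners among lotteries are the maximal lotteries of Fishburn [1984], and Lekang and Lamperski [2019] combine them with TS in dueling bandits. Our representation proofs borrow the extension formula of McShane [1934], the diagonal construction of Wold [1943], and the use of unions of menus from choice theory [Arrow, 1959].

## 3 Preliminaries

### 3.1 Notations

There are $L$ objectives. For $y\in\mathbb R^L$, we write $y^{(\ell)}$ for its coordinates, and $\max y$ and $\min y$ for the largest and smallest of them. Vector inequalities are coordinatewise. The all-ones vector is $\mathbf 1$, and $Q_\sigma=[-\sigma,\sigma]^L$. For real $s$, let $s_\pm=\max\{\pm s,0\}$. A *lottery* is a finitely supported distribution on $\mathbb R^L$. The letters $c$ and $C$ denote positive absolute constants.

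### 3.2 Problem settings

In round $t$, an adversary who sees the past presents finitely many arms with contexts $x_{t,a}\in\mathbb R^d$. Arm $a$ has mean reward vector $\mu_{t,a}=\Theta^\top x_{t,a}$, where $\Theta=(\theta^{(1)},\dots,\theta^{(L)})$ is unknown. The agent plays $a_t$ and observes $\mu_{t,a_t}$ plus noise. Let $\mathcal F_t$ contain the past and the current contexts.

In the Bayesian setting, $\Theta$ has a known prior, the noise law is known, and the contexts are conditionally independent of $\Theta$ given the past. In the frequentist setting, $\Theta$ is fixed.

### 3.3 Pareto optimality and selection rules

A *menu* is a finite nonempty set $A\subset\mathbb R^L$. Its dominated region is

$$D(A)=A-\mathbb R_+^L\quad\text{(plain case)},\qquad D(A)=\operatorname{conv}A-\mathbb R_+^L\quad\text{(effective case)}.$$

**All theorems hold in both cases.** The *front* $F(A)$ is the smallest subset of $A$ with the same dominated region. It consists of the maximal points of $D(A)$ in the plain case, and of the vertices of $D(A)$ in the effective case. The latter is the effective Pareto front of Park et al., without those points that are convex combinations of the others.

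**Definition 1 (Signed gap).** Let $\delta_A(y)=\max\{s\in\mathbb R: y+s\mathbf 1\in D(A)\}$.

The signed gap is positive in the interior of $D(A)$, zero on $F(A)$, and negative outside $D(A)$. Since $D(A)$ is closed downward,

$$\delta_A(y')\ge\delta_A(y)-\max(y'-y).\tag{1}$$

Let $B_t=\{\mu_{t,a}\}_a$ be the true menu and put $\Delta_t=\delta_{B_t}(\mu_{t,a_t})$. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_t$. This is the Pareto regret in the plain case and the effective Pareto regret in the effective case.

**Definition 2 (Selection rule).** A selection rule $\phi$ measurably assigns to each menu $A$ a lottery $\phi(A)$ on $F(A)$, depending only on $F(A)$. It is *deterministic* if $\phi(A)$ is always a single point.

### 3.4 Scalarizations and Condorcet rules

**Definition 3 (Scalarization).** A scalarization is a function $u:\mathbb R^L\to\mathbb R$ with $u(y')>u(y)$ whenever $\min(y'-y)>0$. It is *regular* if, for some finite $k$,

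$$\min(y'-y)\le u(y')-u(y)\le k\max(y'-y)\qquad\text{for all }y'\ge y.$$

A deterministic rule *maximizes* $u$ if $u(\phi(A))=\max_{D(A)}u$ for every $A$.

**Definition 4 (Condorcet rule).** A comparison is a real function on pairs of lotteries with $S(p,q)=-S(q,p)$. It is *regular* if, for some finite $k$,

$$\mathbb E\min(Y'-Y)\le S(p',q)-S(p,q)\le k\big(\mathbb E\|Y'-Y\|_\infty^2\big)^{1/2}$$

for all $q$ and all coupled $Y\sim p$ and $Y'\sim p'$ with $Y'\ge Y$. A rule is a *Condorcet rule for $S$* if $S(\phi(A),q)\ge0$ for every menu $A$ and every lottery $q$ on $D(A)$.

The number $S(p,q)$ is the margin by which $p$ beats $q$. It does not depend on the menu, but the induced preference may have cycles.

## 4 Algorithm: $\mathtt{TS}(\phi)$

> **Input:** a selection rule $\phi$. For $t=1,\dots,T$:
> 1. Draw $\tilde\Theta_t$ from the posterior and set $\tilde\mu_{t,a}=\tilde\Theta_t^\top x_{t,a}$.
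> 2. Form the sampled menu $A_t=\{\tilde\mu_{t,a}\}_a$ and draw $Y_t\sim\phi(A_t)$.
> 3. Play the first arm with $\tilde\mu_{t,a}=Y_t$.

The frequentist version replaces Step 1 by the optimistic sampler of Park et al. Let $V_t=I+\sum_{s<t}x_{s,a_s}x_{s,a_s}^\top$, and let $\hat\theta_t^{(\ell)}$ be the corresponding ridge estimates. With independent $\eta^{(\ell)}_{t,m}\sim\mathcal N(0,I_d)$, the sampler sets

$$\tilde\mu_{t,a}^{(\ell)}=\max_{m\le M}\;x_{t,a}^\top\big(\hat\theta_t^{(\ell)}+\beta V_t^{-1/2}\eta_{t,m}^{(\ell)}\big).\tag{2}$$

## 5 Regret analysis

### 5.1 Assumptions

**Assumption 1 (Scale $\sigma$).** We have $\|x_{t,a}\|\le1$, $\|\theta^{(\ell)}\|\le\sigma\sqrt d$ and $\mu_{t,a}\in Q_\sigma$. Each noise coordinate is centered and $\sigma$-sub-Gaussian given $(\Theta,\mathcal F_t,a_t)$.

The noise may be dependent across objectives. The assumptions of Park et al. imply Assumption 1 with $\sigma=\max\{1,R\}$, where $R$ is their noise level. We take

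$$\beta=\sigma\sqrt{d\log(1+T)+2\log(LT)}+\sigma\sqrt d .$$

Let $\mathrm{BR}_\phi(T,d,\sigma)$ be the supremum of the regret of $\mathtt{TS}(\phi)$ over all Bayesian instances of dimension $d$ and scale $\sigma$.

### 5.2 Why can selection from the front fail?

The *knee rule* divides each objective by its range over the front and maximizes the sum, breaking ties lexicographically. Let $\eta=(\eta_1,\eta_2)\sim\mathcal N(0,s^2I)$ be unknown, and consider five arms:

$$\mu_1=(1,0)+\eta,\quad \mu_2=(0,1),\quad \mu_3=(0.8,0.6),\quad \mu_4=(0.6,0.8),\quad \mu_5=\mu_3+\eta/10 .$$

For $\|\eta\|_\infty\le0.1$, the rule uses weights proportional to $w=(1-\eta_2,1+\eta_1)$. Arms 1 and 2 score at most $1.1$, and arm 3 scores at least $1.26$. Moreover,

$$w^\top(\mu_4-\mu_3)=0.2(\eta_1+\eta_2),\qquad w^\top(\mu_5-\mu_3)=0.1(\eta_1+\eta_2).$$

Thus TS plays arm 3 or arm 4, neither of which reveals anything about $\eta$. Yet arm 5 dominates arm 3 with probability $1/4$. Whenever a sample shows this, arm 1 has moved the weights toward arm 4. With $s=0.1/\sqrt{2\log(8T)}$, the regret is $\Omega(T/\sqrt{\log T})$ by Lemma 3.

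In this example, one hypothesis selects an arm that is bad under another, while neither selects an arm that tells them apart. The next definition measures these two effects.

**Definition 5 (Two-menu modulus).** For menus $A,B$ and $Y\sim\phi(A)$, let

$$g(A,B)=\mathbb E\,\delta_B(Y)_+,\qquad h(A,B)=\big(\mathbb E\,\delta_B(Y)_-^2\big)^{1/2}.$$

Put $G=g(A,B)+g(B,A)$ and $H=h(A,B)+h(B,A)$. For $m>0$, define

$$\Psi_\sigma(m)=\sup_{A,B\subset Q_\sigma}G\cdot\min\{m,\ \sigma^2/H^2\}.$$

Let $\kappa(\phi)$ be the least $k$ with $G\le kH$ for all pairs of menus, or $\infty$ if there is none.

Here $G$ is the loss from confusing the two menus, and $H$ measures how visibly each selection contradicts the other menu. The menus $\{0\}$ and $\{\epsilon\mathbf 1\}$ have $G=H=\epsilon$. Hence every rule satisfies

$$\kappa\ge1,\qquad \Psi_\sigma(m)\ge\sigma\min\{m,\sqrt m\}.\tag{3}$$

### 5.3 Bayesian regret of every rule

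**Theorem 1 (Regret of $\mathtt{TS}(\phi)$).** *For every selection rule $\phi$ and all $T\ge1$, $\sigma>0$ and $d\ge2L$,*

$$c\,d^2\,\Psi_{\sigma/20}(T/d^2)\;\le\;\mathrm{BR}_\phi(T,d,\sigma)\;\le\;C\log^2(2LT)\;d^2\,\Psi_\sigma(T/d^2).$$

If $\phi$ commutes with dilations, then $\Psi_\sigma=\sigma\Psi_1$, and the two sides differ only by a factor $O(\log^2(2LT))$. The proof is in Appendix A.

### 5.4 Which rules learn?

**Theorem 2 (Randomized rules).** *The following are equivalent for a selection rule $\phi$.*

*(a) There is $C_\phi<\infty$ such that $\mathrm{Reg}(T)\le C_\phi\,\sigma\sqrt T$ for all $T$, all $\sigma$, and all instances of scale $\sigma$ with a two-point prior.*

*(b) $\kappa(\phi)<\infty$.*

*(c) $\phi$ is a Condorcet rule for some regular comparison.*

*When they hold, $\mathrm{BR}_\phi(T,d,\sigma)\le C\kappa\,\sigma d\sqrt T\log(2LT)$ for all $T,d,\sigma$.*

**Theorem 3 (Deterministic rules).** *Let $\phi$ be deterministic.*

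*(i) If $\phi$ maximizes a continuous scalarization, then $\mathrm{BR}_\phi(T,d,\sigma)=o(T)$ for all $d$ and $\sigma$. Otherwise there are $\sigma,c_\phi>0$ with $\mathrm{BR}_\phi(T,d,\sigma)\ge c_\phi T$ for all $T$ and all $d>L$.*

*(ii) The conditions of Theorem 2 hold if and only if $\phi$ maximizes a regular scalarization.*

Call a rule *unit-free* if it commutes with all maps $y^{(\ell)}\mapsto a_\ell y^{(\ell)}+b_\ell$ with $a_\ell>0$. The front itself has this invariance, which is one reason to prefer it to a scalarization.

**Corollary 1 (Unit-free rules).** *A deterministic unit-free rule either maximizes one fixed objective on every menu, or has linear worst-case Bayesian regret.*

This is a learning counterpart of the cardinal version of Arrow's theorem [Sen, 1970]. No independence axiom is assumed, because sublinear regret supplies it.

The lower bounds above use discrete priors. Under a mild condition, one Gaussian unknown produces the same obstruction. Call a deterministic rule *piecewise smooth* if the following holds for each $K$. Outside a closed subset of $\mathbb R^{KL}$ of zero $(KL-1)$-dimensional Hausdorff measure, each tuple $(y_1,\dots,y_K)$ has a neighborhood carrying a $C^1$ function $f$, with $\nabla f\ne0$, such that the least index of the selected vector is constant on $\{f<0\}$ and on $\{f>0\}$. Every semialgebraic rule has this property, by stratification.

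**Theorem 4 (Gaussian priors).** *A piecewise smooth deterministic rule satisfies at least one of the following.*

*(i) There is a measurable $u:\mathbb R^L\to\mathbb R$ such that, for every $K$, the rule selects the unique maximizer of $u$ from almost every $K$-tuple.*

*(ii) There is $c_\phi>0$ such that, for every $T$, some instance with fixed arms, $d=L+1$, a rank-one Gaussian prior and standard Gaussian noise has regret at least $c_\phi T/\sqrt{\log(2T)}$.*

The proofs are in Appendices B, C and D.

### 5.5 Worst-case regret bound

Define $\kappa_1\ge\kappa$ like $\kappa$, but with $h(A,B)$ replaced by $\mathbb E\,\delta_B(Y)_-$. Deterministic rules have $\kappa_1=\kappa$. By linearity, any fixed mixture of rules with $\kappa_1\le k$ again has $\kappa_1\le k$.

**Theorem 5 (Frequentist regret).** *Suppose $\kappa(\phi)<\infty$, and use the sampler (2) with $M\ge1+7\log(2LT)$. For every fixed $\Theta$ satisfying Assumption 1,*

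$$\mathrm{Reg}(T)\le C\kappa\,\sigma d^{3/2}\sqrt T\,\log^{3/2}(2LMT).$$

*If $\kappa_1<\infty$, the bound holds with $\kappa_1$ in place of $\kappa$ whenever $M\ge50\log(2L\kappa_1)$.*

**Discussion of Theorem 5.** The order is that of single-objective linear TS [Agrawal and Goyal, 2013]. Park et al. state this order for the uniform rule with $M=O(\log L)$. That rule has $\kappa=\infty$, so Theorem 5 does not cover it, and we do not use their bound. Their argument applies an optimism estimate for a fixed arm to a comparator that depends on the samples. Our comparator is $\phi(B_t)$, which does not. The proof is in Appendix E.

## 6 Examples

The table gives $\mathrm{BR}_\phi(T,d,1)$ for $L\ge2$, $d\ge2L$ and $T\ge d^2$. Rows marked † concern the plain case only. The calculations are in Appendix F.

| Selection rule | Worst-case Bayesian regret |
|---|---|
| Weighted sum, with weights independent of the menu | $\widetilde\Theta(d\sqrt T)$ |
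| Maximal lottery of a soft vote among the objectives † | $\widetilde\Theta(d\sqrt T)$ |
| Nash product † | $\widetilde\Theta(d^{1/L}\,T^{1-1/(2L)})$ |
| Uniform, on instances whose fronts have at most $k$ points | $\widetilde\Theta(\min\{T,d\sqrt{kT}\})$ |
| Knee | $\Theta(T)$ |
| Nearest to the ideal point in $\ell_\infty$ † | $\Theta(T)$ |
| The same, but maximizing a random objective half the time † | $\widetilde O(d\sqrt{LT})$ |

For $L=3$, we check that the soft vote is not a mixture of scalarizations. Randomization therefore lets TS go beyond scalarization at the best possible rate. The last two rows show that a reference point taken from the sample can be safe if the arms defining it are also played.

## 7 Discussions

With deterministic selection, TS on the Pareto front learns only if it is a scalarization method. With randomized selection, the $\sqrt T$ rate still requires a fixed pairwise comparison, but that comparison may have cycles.

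The final bound of Theorem 2 allows the rule to change between rounds, provided it is fixed before sampling and $\kappa$ stays bounded. The knee rule can thus be repaired by taking its ranges from the posterior mean.

Our necessity results concern exact posterior sampling and rules that see only the sampled front. They do not cover rules that also inspect confidence widths, and we prove no converse to Theorem 5.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- V. Aguiar et al. A rationalization of the weak axiom of revealed preference. arXiv:1906.00296, 2019.
- K. Arrow. Rational choice functions and orderings. *Economica*, 1959.
- A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.
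- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- M. Drugan, A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. *IJCNN*, 2013.
- A. Durand, C. Gagné. Estimating quality in multi-objective bandits optimization. arXiv:1701.01095, 2017.
- M. Q. Elahi, M. Kocaoglu, M. Ghasemi. Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808, 2026.
- P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
- D. Golovin, Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.
- T. Lekang, A. Lamperski. Simple algorithms for dueling bandits. arXiv:1906.07611, 2019.
- S. Lu, G. Wang, Y. Hu, L. Zhang. Multi-objective generalized linear bandits. *IJCAI*, 2019.
- E. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.
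- B. O'Donoghue, T. Lattimore, I. Osband. Matrix games with bandit feedback. *UAI*, 2021.
- B. Paria, K. Kandasamy, B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, 2019.
- S. Park, H. Ann, M. Oh. Thompson sampling for multi-objective linear contextual bandit. *NeurIPS*, 2025.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- P. Samuelson. A note on the pure theory of consumer's behaviour. *Economica*, 1938.
- A. Sen. *Collective Choice and Social Welfare*. Holden-Day, 1970.
- W. Shafer. The nontransitive consumer. *Econometrica*, 1974.
- H. Wold. A synthesis of pure demand analysis. *Skandinavisk Aktuarietidskrift*, 1943.
- M. Xu, D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.
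- S. Yahyaa, B. Manderick. Thompson sampling for multi-objective multi-armed bandits problem. *ESANN*, 2015.

## A Proof of Theorem 1

Let $e_t=\|\tilde\mu_{t,a_t}-\mu_{t,a_t}\|_\infty$. By (1) and $\Delta_t\ge0$, both versions of the algorithm satisfy

$$\Delta_t\le\delta_{B_t}(Y_t)_++e_t,\qquad \delta_{B_t}(Y_t)_-\le e_t.\tag{4}$$

### A.1 Upper bound

**Lemma 1.** *Let $\Gamma=C_0d^2\log^2(2LT)\ge d^2$, where $C_0$ is a large absolute constant. For every $d$,*

$$\mathrm{BR}_\phi(T,d,\sigma)\le\min\big\{5\Gamma\,\Psi_\sigma(T/\Gamma),\ (1+\kappa)\sigma\sqrt{\Gamma T}\big\}.$$

*Proof.* Given $\mathcal F_t$, the matrices $\Theta$ and $\tilde\Theta_t$ are independent and identically distributed. Each lies in the set $\mathcal C_t$ of Lemma 4 with probability at least $1-1/T$. When both do, $e_t\le2\beta\|x_{t,a_t}\|_{V_t^{-1}}$. In any case $e_t\le2\sigma$. Therefore

$$\sum_t\mathbb Ee_t^2\le8\beta^2d\log(1+T)+8\sigma^2\le\sigma^2\Gamma .$$

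Write $G_t,H_t$ for the values of $G,H$ at $(A_t,B_t)$. This pair of menus is exchangeable, and $Y_t\sim\phi(A_t)$ given both. By (4),

$$\mathbb E\Delta_t\le\tfrac12\mathbb EG_t+\mathbb Ee_t,\qquad \mathbb EH_t^2\le4\,\mathbb Eh(A_t,B_t)^2\le4\,\mathbb Ee_t^2 .$$

The second bound follows from $G_t\le\kappa H_t$ and Cauchy–Schwarz.

For the first, put $m=T/\Gamma$. By definition, $G_t\le\Psi_\sigma(m)(1/m+H_t^2/\sigma^2)$, so $\frac12\sum_t\mathbb EG_t\le\frac52\Gamma\Psi_\sigma(m)$. By (3), $\sum_t\mathbb Ee_t\le\min\{2\sigma T,\sigma\sqrt{\Gamma T}\}\le2\Gamma\Psi_\sigma(m)$. ∎

Since $\Psi_\sigma$ is nondecreasing, the upper bound of Theorem 1 follows.

### A.2 Lower bound

The rule is arbitrary, so we can control its behavior only on the two given menus. We therefore build exponentially many hypotheses, each of which produces *exactly* one of the two fronts.

**Lemma 2.** *Let $n=d-L\ge1$ and let $A^0,A^1\subset Q_{\sigma/20}$ be menus. Some instance of scale $\sigma$ has*

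$$\mathrm{Reg}(T)\ge\frac G{16}\min\Big\{T,\ \frac{n^2\sigma^2}{2^{15}H^2}\Big\},$$

*where $G,H$ are evaluated at $(A^0,A^1)$. For $n=1$, its prior has two points.*

*Proof.* **The instance.** Let $\mathcal V$ be a maximal subset of $\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/2$. Maximality and Hoeffding's inequality give $N:=|\mathcal V|\ge e^{n/8}$, so $N\ge2$. Let $\vartheta$ be uniform on $\mathcal V$.

In each round, draw fresh independent fair bits $b_t(v)$ for $v\in\mathcal V$. For each $v$, with $i=b_t(v)$, and each $y\in A^i$, present an arm $(v,y)$ with mean

$$y-4s\,(1-v^\top\vartheta)\mathbf 1,\qquad\text{where } s=\delta_{A^{1-i}}(y)_-\le\sigma/10 .$$

With $\alpha=\sigma\sqrt{d/2}$, this mean is realized by the context $(y-4s\mathbf 1,\,4sv)/\alpha$ and the parameters $\theta^{(\ell)}=\alpha(\mathbf e_\ell,\vartheta)$, where $\mathbf e_\ell$ is the $\ell$th basis vector. The noise is $\sigma\xi_t\mathbf 1$, with independent $\xi_t\sim\mathcal N(0,1)$. Assumption 1 holds, because the means lie in $Q_{0.85\sigma}$ and $(0.45^2L+0.4^2)\sigma^2\le\alpha^2$.

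**The fronts.** Fix a parameter value $\vartheta$ with $b_t(\vartheta)=i$. The arms $(\vartheta,y)$ have exactly the means $A^i$. Consider an arm with $v\ne\vartheta$.

- If $s>0$, its mean is at most $y-2s\mathbf 1$, which is interior to both $D(A^0)$ and $D(A^1)$.
- If $s=0$, its mean is $y\in D(A^0)\cap D(A^1)$, and its context does not depend on $v$.

Hence the dominated region is $D(A^i)$. Moreover, every arm with mean $y\in F(A^i)$ has the same context as $(\vartheta,y)$. After sampling $\tilde\vartheta_t$, the algorithm therefore plays the context of $(\tilde\vartheta_t,Y_t)$, with $Y_t\sim\phi(A^{b_t(\tilde\vartheta_t)})$. The true mean of this arm is at most $Y_t$.

The current bits do not affect the posterior, so they are independent of $(\vartheta,\tilde\vartheta_t)$. When $\tilde\vartheta_t\ne\vartheta$, their two labels are independent and fair. It follows that

$$\mathbb E\Delta_t\ge\tfrac14\,G\;\mathbb P(\tilde\vartheta_t\ne\vartheta).\tag{5}$$

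**The information.** Let $z_j=4sv$ for the arm played in round $j$. Then

$$\mathbb E\|z_j\|^2=8\big(h(A^0,A^1)^2+h(A^1,A^0)^2\big)\le8H^2 .$$

For any $w\in\mathbb R^n$, let $P_w$ be the law of the history $\mathcal F_t$ when the same policy faces parameter $w$. Let $\bar P$ be the mixture of $P_w$ over $w\sim\mathcal N(0,\tau I)$. Following Barron [1998], compare the joint laws $\mathcal N(\vartheta,\tau I)(dw)\,P_\vartheta$ and $\mathcal N(0,\tau I)(dw)\,P_w$. Data processing and the chain rule give

$$\mathrm{KL}(P_\vartheta\|\bar P)\le\frac1{2\tau}+\mathbb E_{w\sim\mathcal N(\vartheta,\tau I)}\mathrm{KL}(P_\vartheta\|P_w)=\frac1{2\tau}+\frac\tau{2\sigma^2}\,\mathbb E_\vartheta\sum_{j<t}\|z_j\|^2 .$$

Averaging over $\vartheta$ and optimizing $\tau$ yields $I(\vartheta;\mathcal F_t)\le\sqrt{8(t-1)}\,H/\sigma$.

If $\mathbb P(\tilde\vartheta_t=\vartheta)\ge3/4$, data processing gives

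$$I(\vartheta;\mathcal F_t)\ge\mathrm{kl}(\tfrac34\,\|\,\tfrac1N)\ge\tfrac18\log N\ge n/64 .$$

For the middle inequality, the binary divergence exceeds $0.13$ when $N=2$, and exceeds $\frac34\log N-0.57$ when $N\ge3$.

By (5), we conclude that $\mathbb E\Delta_t\ge G/16$ whenever $t-1<2^{-15}n^2\sigma^2/H^2$. Summing over these rounds proves the lemma. ∎

For $d\ge2L$ we have $n\ge d/2$. Taking the supremum over pairs of menus gives the lower bound of Theorem 1.

## B Proof of Theorem 2

The final bound is contained in Lemma 1.

**(a) ⇒ (b).** Fix two menus and apply Lemma 2 with $n=1$. If $H=0$, letting $T\to\infty$ gives $G=0$. Otherwise choose a large $\sigma$ for which $T=2^{-15}\sigma^2/H^2$ is an integer. Then $GT/16\le C_\phi\sigma\sqrt T$, so $G\le2^{12}C_\phi H$.

**(b) ⇒ (a).** Label the two parameter values $0$ and $1$. Let $\pi_t$ be the posterior probability of $1$, and put $z_t=\sqrt{\pi_t(1-\pi_t)}\le1/2$. Condition on $\mathcal F_t$. Let $\epsilon_a$ be the $\ell_\infty$ distance between the two possible means of arm $a$. Let $E_i$ be the root mean square of $\epsilon_{a_t}$ when the sample is $i$.

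A correct sample incurs no regret, so (4) gives

$$r_t:=\mathbb E[\Delta_t\mid\mathcal F_t]\le(1+\kappa)\,z_t^2\,(E_0+E_1).$$

Let $p_0,p_1$ be the reward densities of arm $a$ with respect to a common measure, and put $b_a=\int\sqrt{p_0p_1}$. Let $X$ be a reward coordinate attaining $\epsilon_a$, centered at the midpoint of its two means. Its second moment is at most $2\sigma^2$ under each law. By Cauchy–Schwarz,

$$\epsilon_a^2\le\int(\sqrt{p_0}-\sqrt{p_1})^2\int X^2(\sqrt{p_0}+\sqrt{p_1})^2\le16\sigma^2(1-b_a).$$

Bayes' rule gives $\mathbb E[z_{t+1}\mid\mathcal F_t,a_t]=z_tb_{a_t}$. Hence

$$z_t-\mathbb E[z_{t+1}\mid\mathcal F_t]\ge\frac{z_t\big((1-\pi_t)E_0^2+\pi_tE_1^2\big)}{16\sigma^2}\ge\frac{z_t^3(E_0+E_1)^2}{16\sigma^2}\ge\frac{r_t^2}{8(1+\kappa)^2\sigma^2}.$$

Telescoping gives $\sum_t\mathbb Er_t^2\le4(1+\kappa)^2\sigma^2$, so $\mathrm{Reg}(T)\le2(1+\kappa)\sigma\sqrt T$.

**(c) ⇒ (b).** Let $Y\sim\phi(A)$. Lower $Y$ by $\delta_B(Y)_-\mathbf 1$ and then raise it by $\delta_B(Y)_+\mathbf 1$. The resulting lottery $p$ lies on $D(B)$. Applying regularity to the two moves,

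$$0\ge S(p,\phi(B))\ge S(\phi(A),\phi(B))-k\,h(A,B)+g(A,B).$$

Add the same inequality with $A$ and $B$ exchanged. The $S$ terms cancel, leaving $G\le kH$.

**(b) ⇒ (c).** The functional $\rho(X)=\mathbb EX+\kappa(\mathbb EX_+^2)^{1/2}$ is monotone and subadditive. For $Y\sim p$ and $Y'\sim p'$, define

$$\psi_A(p)=\rho(-\delta_A(Y)),\qquad W(p,p')=\inf_{\text{couplings}}\rho\big(\max(Y-Y')\big).$$

These satisfy three inequalities:

- $W(p,p'')\le W(p,p')+W(p',p'')$, by gluing couplings.
- $\psi_A(p)\le W(p,p')+\psi_A(p')$, by (1).
- $\psi_B(\phi(A))+\psi_A(\phi(B))\ge\kappa H-G\ge0$.

Define

$$R(p,q)=\inf_A\big[W(\phi(A),p)+\psi_A(q)\big].$$

For all $A$ and $B$, the last two inequalities give

$$W(\phi(A),p)+\psi_A(q)+W(\phi(B),q)+\psi_B(p)\ge\psi_B(\phi(A))+\psi_A(\phi(B))\ge0 .$$

Thus $R$ is finite and $R(p,q)+R(q,p)\ge0$. Set $S(p,q)=\frac12[R(q,p)-R(p,q)]$.

If $q$ lies on $D(A)$, then $R(\phi(A),q)\le\psi_A(q)\le0$. Hence $R(q,\phi(A))\ge0$, and so $S(\phi(A),q)\ge0$.

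It remains to prove regularity. The first two inequalities show that $R(p',q)-R(p,q)$ and $R(q,p)-R(q,p')$ are both at most $W(p,p')$. Therefore

$$S(p,q)-S(p',q)\le W(p,p').$$

If $Y'\ge Y$, then $W(p,p')\le-\mathbb E\min(Y'-Y)$ and $W(p',p)\le(1+\kappa)(\mathbb E\|Y'-Y\|_\infty^2)^{1/2}$. So $S$ is regular with $k=1+\kappa$. ∎

## C Proofs of Theorem 3 and Corollary 1

Consider the following condition.

> **(U)** For all $\sigma,\gamma>0$ there is $\epsilon>0$ such that menus in $Q_\sigma$ with $G\ge\gamma$ have $H\ge\epsilon$.

If (U) fails for some $\sigma$ and $\gamma$, Lemma 2 gives $\mathrm{BR}_\phi(T,d,20\sigma)\ge\gamma T/16$ for all $d>L$. If (U) holds, then $\Psi_\sigma(m)\le\gamma m+4\sigma^3/\epsilon^2$ for every $\gamma$, and Lemma 1 gives regret $o(T)$. For part (i), it remains to show that (U) holds exactly when $\phi$ maximizes a continuous scalarization.

**Sufficiency.** Suppose $\phi$ maximizes a continuous scalarization $u$. Put $y=\phi(A)$ and $z=\phi(B)$. Then $u(y+\delta_B(y)\mathbf 1)\le u(z)$ and $u(z+\delta_A(z)\mathbf 1)\le u(y)$. Hence

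$$u(y+\delta_B(y)\mathbf 1)-u(y)\le u(z)-u(z+\delta_A(z)\mathbf 1).\tag{6}$$

If $G\ge\gamma$, we may assume $\delta_B(y)\ge\gamma/2$. By compactness, the left side is then bounded away from zero for menus in $Q_\sigma$. Uniform continuity forces $\delta_A(z)\le-\epsilon$ for some $\epsilon(\sigma,\gamma)>0$, which proves (U).

If $u$ is regular, then $\phi$ is a Condorcet rule for the regular comparison $S(p,q)=\mathbb E_pu-\mathbb E_qu$. This gives one direction of (ii).

**Necessity.** For a deterministic rule, (U) implies

$$\delta_B(\phi(A))\ge\gamma>0\quad\Longrightarrow\quad\delta_A(\phi(B))\le-\epsilon<0,\tag{7}$$

where $\epsilon$ depends only on $\gamma$ and a bound on the menus. If $\kappa<\infty$, we can take $\epsilon=\gamma/\kappa$.

Write $[y,s]$ for the menu $\{y,s\mathbf 1\}$, and define

$$u(y)=\sup\{s:\phi([y,s])=y\}\in[\min y,\max y].$$

*Step 1: threshold.* For $s>u(y)$, the menu $[y,s]$ selects $s\mathbf 1$. For $s<u(y)$, it selects $y$. Indeed, some $s'>s$ has $\phi([y,s'])=y$, and selecting $s\mathbf 1$ would violate (7) with $A=[y,s]$ and $B=[y,s']$.

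*Step 2: continuity.* Suppose $u(z)-u(y)>\gamma$. Choose $u(y)<s<s+\gamma<u(z)$, and apply (7) to $A=[y,s]$ and $B=[z,s+\gamma]$. With (1), this gives

$$-\max(z-y)\le\delta_A(z)\le-\epsilon .$$

So $u$ is uniformly continuous on bounded sets.

*Step 3: monotonicity.* Suppose $\min(z-y)\ge\gamma$. Take $s<u(y)$ and $s'>u(z)$, and apply (7) to $A=[y,s]$ and $B=[z,s']$. This gives $s-s'\le\delta_A(s'\mathbf 1)\le-\epsilon$. Passing to the limit, $u(z)-u(y)\ge\epsilon$.

*Step 4: no cycles.* Suppose that menus $A_1,A_2,A_3$ satisfy $\delta_{A_{i+1}}(\phi(A_i))>0$ for all $i$, with indices modulo 3. Let $B$ be their union. Then $\phi(B)\in A_i$ for some $i$, while $\delta_B(\phi(A_i))>0$. This contradicts (7).

*Step 5: maximization.* Suppose $y=\phi(A)$, $z\in D(A)$ and $u(z)>u(y)$. By continuity, for small $\tau>0$ we can choose

$$u(y+\tau\mathbf 1)<s<s'<u(z-\tau\mathbf 1).$$

The menus $A$, $[y+\tau\mathbf 1,s]$ and $[z-\tau\mathbf 1,s']$ select $y$, $s\mathbf 1$ and $z-\tau\mathbf 1$, respectively. They form a cycle excluded by Step 4. Hence $\phi$ maximizes $u$, which proves (i).

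When $\epsilon=\gamma/\kappa$, Steps 2 and 3 give $\min(z-y)/\kappa\le u(z)-u(y)\le\kappa\max(z-y)$ for $z\ge y$. Thus $\kappa u$ is regular, which proves (ii). ∎

**Proof of Corollary 1.** If the regret is not linear, then $\phi$ maximizes the function $u$ constructed above, which satisfies $u(s\mathbf 1)=s$.

Let $\Lambda$ be a change of units, and suppose $u(y)\ge u(z)$. For $\tau>0$, the rule selects $y+\tau\mathbf 1$ over $z$. It therefore selects $\Lambda(y+\tau\mathbf 1)$ over $\Lambda z$. Letting $\tau\to0$ gives $u(\Lambda y)\ge u(\Lambda z)$.

Put $Z=\{v:u(v)=0\}$. Using translations, $u(y)=u(z)$ holds exactly when $y-z\in Z$. So $Z$ is an additive group. It is invariant under positive diagonal matrices, and hence is a linear subspace.

Since $y-u(y)\mathbf 1\in Z$ for all $y$, and $\mathbf 1\notin Z$, it is a hyperplane. The only invariant hyperplanes are $\{v^{(\ell)}=0\}$. Therefore $u(y)=y^{(\ell)}$ for some $\ell$. ∎

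## D Proof of Theorem 4

**Lemma 3.** *Consider fixed arms and independent standard Gaussian noise. Suppose that, with probability at least $1-1/(2T)$, the first arm played has a mean that does not depend on the unknown parameter. Then $\mathrm{Reg}(T)\ge\frac T2\,\mathbb E\Delta_1$.*

*Proof.* While only such arms have been played, the posterior equals the prior, and the conditional expected regret is $\mathbb E\Delta_1$. By a union bound, this is still the case in round $t\le T$ with probability at least $1/2$. ∎

Let $\partial_kf$ be the derivative of $f$ in the direction that adds $\mathbf 1$ to $y_k$. Call a zero of a local function $f$ *bad* if, possibly after replacing $f$ by $-f$:

- the selected index is $i$ on $\{f<0\}$ and $j\ne i$ on $\{f>0\}$; and
- $\partial_kf<0$ at that point, for some $k\ne i$.

At a bad point, lowering an unselected vector changes the selection.

**A bad point implies (ii).** Let $(y_1,\dots,y_K)$ be bad, and let $\eta\sim\mathcal N(0,s^2)$ be unknown. A mean of the form $y+b\eta\mathbf 1$ is realized by the context $(y,b)$ and the parameters $\theta^{(\ell)}=(\mathbf e_\ell,\eta)$. Below, $r>0$ is a small constant depending on the bad point.

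*Case $k\ne j$.* Choose $\tau>0$ with $-\partial_kf+\tau\partial_if>0$. Replace $y_k$ by $y_k-\eta\mathbf 1$, and add an arm $y_i+\tau\eta\mathbf 1$.

- For $-r<\eta<0$, the new arm is dominated. The remaining tuple has $f<0$, so the rule selects $y_i$.
- For $0<\eta<r$, the arm $y_i$ is dominated, with gap at least $\tau\eta$. The remaining tuple has $f>0$, so the rule selects $y_j$.

*Case $k=j$.* Replace $y_j$ by the two arms $y_j-\epsilon\mathbf 1$ and $y_j+\eta\mathbf 1$, where $0<\epsilon<r$. Put $\tau=1$.

- For $\eta<-\epsilon$, the rule selects $y_j-\epsilon\mathbf 1$.
- For $0<\eta<r$, that arm has gap at least $\tau\eta$, and the rule selects $y_i$.

Take $s=r/\sqrt{2\log(16T)}$, and take $\epsilon$ so small that $\mathbb P(-\epsilon\le\eta\le0)\le1/(8T)$. Ties between fixed and moving arms have probability zero. In both cases, the hypothesis of Lemma 3 holds and $\mathbb E\Delta_1\ge\frac14\tau\,\mathbb E\eta_+$. This proves (ii).

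**No bad point implies (i).** Fix $K$ and $k$, and cover the complement of the exceptional set by countably many of the given neighborhoods. Consider lines in the direction that lowers $y_k$ along $\mathbf 1$. Almost every such line misses the exceptional set. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, almost every such line also meets all the hypersurfaces $\{f=0\}$ transversally.

Along such a line, the selected index is locally constant outside a discrete set. Since no crossing is bad, an index $i\ne k$ persists until $y_k$ is dominated. Hence, for almost every tuple, deleting an unselected vector preserves the selection.

Write $y\succ z$ if $\phi(\{y,z\})=y$. By induction and Fubini's theorem, in almost every tuple the selected vector beats each of the others. In particular, $\succ$ linearly orders almost every triple.

Let $u(y)=\mathbb P(y\succ Z)$, where $Z\sim\mathcal N(0,I_L)$. For almost every pair with $y\succ z$, transitivity gives

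$$u(y)-u(z)=\mathbb P(y\succ Z\succ z)\ge0 .$$

A level set of $u$ with positive measure would contain a positive measure of ordered triples, contradicting this identity. So ties have measure zero, and (i) follows. ∎

## E Proof of Theorem 5

Let $\mathcal E_t$ be the $\mathcal F_t$-measurable event $\{\Theta\in\mathcal C_t\}$. By Lemma 4, rounds outside these events cost at most $2\sigma$ in expectation.

Put $N=\max_{t,\ell,m}\|\eta_{t,m}^{(\ell)}\|$, so that $\mathbb EN^2\le C(d+\log(LMT))$. On $\mathcal E_t$, we have $e_t\le\beta(1+N)\|x_{t,a_t}\|_{V_t^{-1}}$. Lemma 4 then gives

$$\sum_t\mathbb E[e_t^2;\mathcal E_t]\le C\sigma^2d^3\log^3(2LMT).\tag{8}$$

Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and work on $\mathcal E_t$. For each *fixed* arm $a$,

$$\delta_{A_t}(\mu_{t,a})\ge\min(\tilde\mu_{t,a}-\mu_{t,a})\ge\beta\|x_{t,a}\|_{V_t^{-1}}\,\zeta_a .\tag{9}$$

Here $\zeta_a$ has the law of $\zeta=\min_\ell\max_mZ_{\ell m}-1$, with independent standard normal $Z_{\ell m}$. Let $\Phi$ be the normal distribution function. Since $\mathbb E(1-Z_{11})^2=2$,

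$$\mathbb E\zeta_-^2\le2L\,\Phi(1)^{M-1}\le2Le^{-(M-1)/7}.$$

Also, $\mathbb E\zeta_+\ge\mathbb P(\zeta\ge1)\ge1-L\Phi(2)^M\ge1-Le^{-M/50}$. The lottery $\phi(B_t)$ is $\mathcal F_t$-measurable, so we may average (9) over it.

**First claim.** If $M\ge1+7\log(2LT)$, then $\mathbb E_th(B_t,A_t)\le\beta/\sqrt T$. By (4) and $g(A_t,B_t)\le\kappa h(A_t,B_t)+\kappa h(B_t,A_t)$,

$$\mathbb E_t\Delta_t\le(1+\kappa)(\mathbb E_te_t^2)^{1/2}+\kappa\beta/\sqrt T .$$

Summing and using (8) proves the bound.

**Second claim.** If $M\ge50\log(2L\kappa_1)$, then $\kappa_1\mathbb E\zeta_-\le\frac12\le\mathbb E\zeta_+$. Let $Y^*\sim\phi(B_t)$ be independent of the samples. The definition of $\kappa_1$ and (4) give

$$\mathbb E_t\Delta_t\le(1+\kappa_1)\mathbb E_te_t+\mathbb E_t\big[\kappa_1\delta_{A_t}(Y^*)_--\delta_{A_t}(Y^*)_+\big].$$

The function $x\mapsto\kappa_1x_--x_+$ is decreasing and positively homogeneous. By (9), the last term is therefore nonpositive. Summing and using (8) completes the proof. ∎

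## F Calculations for Section 6

Examples in $\mathbb R^2$ extend to $L>2$ by repeating a coordinate. The lower bounds in the first two rows follow from Theorem 1 and (3). The rules in the other rows commute with dilations. Ties are broken lexicographically.

**Weighted sums.** For $w$ in the simplex, $u(y)=w^\top y$ is regular with $k=1$. So $\kappa_1=1$, and the same holds for any fixed distribution of $w$.

**Soft vote.** Let $f(x)=x+\tanh x$ and $s(y,z)=\frac1L\sum_\ell f(y^{(\ell)}-z^{(\ell)})$. Let $\phi(A)$ be an optimal strategy in the symmetric zero-sum game with payoff $s$ on $F(A)$. The game has value zero. Hence $\phi$ is a Condorcet rule for the bilinear extension of $s$, which is regular with $k=2$.

The vectors $(2,1,0)$, $(0,2,1)$ and $(1,0,2)$ beat one another in a cycle, because $2f(1)>f(2)$. In each pair, the winner is selected with probability one, even after it is lowered slightly. No mixture of rules that maximize scalarizations can do this.

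**Nash product.** Let $u(y)=\prod_\ell y^{(\ell)}$ on the positive orthant and $u(y)=\min y$ elsewhere. For menus in $Q_1$ with $G>0$, inequality (6) gives $(G/2)^L\le LH$. Thus $\Psi_1(m)\le3m^{1-1/(2L)}$.

Conversely, for $m\ge1$, let $\gamma=m^{-1/(2L)}/4$ and

$$A=\{\gamma\mathbf 1,\ (\gamma^L/2,1,\dots,1)\},\qquad B=\{2\gamma\mathbf 1,\ (2^{L+1}\gamma^L,1,\dots,1)\}.$$

The rule selects the first point of $A$ and the second point of $B$. So $G\ge\gamma$ and $H\le m^{-1/2}$, which gives $\Psi_1(m)\ge\frac14m^{1-1/(2L)}$.

**Uniform rule.** The proof of Theorem 1 is unchanged if both the instances and the supremum in $\Psi$ are restricted to fronts with at most $k$ points.

Let $s=\max_{z\in F(B)}\delta_A(z)_-\le\sqrt k\,h(B,A)$. Then $D(B)\subset D(A)+s\mathbf 1$, so $g(A,B)\le s$. Hence $G\le\sqrt kH$ and $\Psi_1(m)\le\min\{4m,\sqrt{km}\}$.

For the converse, the case $k=1$ is (3). For $k\ge2$, let $\gamma=\min\{1,\sqrt{k/m}\}/200$. Form $A$ from points of the circle of radius $1/2$, with $\lfloor k/2\rfloor$ of them very close to $y=(0.4,0.3)$ and as many very close to $(0.3,0.4)$. Let $B=A\cup\{y+2\gamma\mathbf 1\}$.

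In $B$, the first group has gap at least $\gamma$, and the second group remains on the front. So $G\ge\gamma/2$ and $H\le5\gamma/\sqrt k$. This gives $\Psi_1(m)\ge\min\{m,\sqrt{km}\}/400$.

**Knee.** This rule is unit-free and does not maximize a fixed objective, so Corollary 1 applies.

**Ideal point.** Let $\iota(A)$ be the coordinatewise maximum of $A$. The rule maximizes $u_A(y)=\min(y-\iota(A))$. It selects $(3,1)$ from $\{(3,1),(1,2)\}$, and it selects $(1,2)$ from $\{(3.1,1.1),(1,2),(-10,5)\}$. Here $G>0=H$, so the regret is linear.

For the mixed rule, let $\epsilon=\|\iota(A)-\iota(B)\|_\infty$. The maximizers $y$ of $u_A$ and $z$ of $u_B$ satisfy

$$\delta_B(y)+\delta_A(z)\le u_B(z)-u_B(y)+u_A(y)-u_A(z)\le2\epsilon .$$

For the maximizers of a single objective, the corresponding sum is at most zero. Averaging gives $G\le H+2\epsilon$.

One of the single-objective maximizers has signed gap at most $-\epsilon$ in the other menu, and it is played with probability at least $1/(2L)$. Therefore $H\ge\epsilon/\sqrt{2L}$ and $\kappa\le1+2\sqrt{2L}$.

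## G Additional technical tools

**Lemma 4 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11, with a union bound over objectives).** *Let*

$$\mathcal C_t=\Big\{\Theta:\ \max_\ell\|\theta^{(\ell)}-\hat\theta_t^{(\ell)}\|_{V_t}\le\beta\Big\}.$$

*Under Assumption 1 and any policy, with probability at least $1-1/T$, the true parameter lies in $\mathcal C_t$ for all $t\le T$. In addition, every trajectory satisfies*

$$\sum_{t\le T}\|x_{t,a_t}\|_{V_t^{-1}}^2\le2d\log(1+T).$$
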